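# The Minimal Cost Contribution Heuristic for Team Formation and the Equation $\kappa^\kappa=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimal Cost Contribution (MCC) heuristic of Kargar, An and Zihayat builds a team in a social network one skill at a time, charging each candidate a personnel cost and the average distance to the current members. It beat their 2-approximation algorithm in experiments, but came with no guarantee. We determine its worst-case ratio and how that ratio depends on the order of the $p$ required skills. For any positive weight on communication cost, the ratio is $\Theta(p^2)$ in the worst order. In a uniformly random order, the worst-case expected ratio is $\Theta(p^{\kappa-1})$, where $\kappa=1.5596\ldots$ solves $\kappa^\kappa=2$. No ordering rule improves this exponent: we construct an exponentially large input on which MCC, with its original tie-breaking rule, has ratio $\Omega(p^{\kappa-1})$ in every order. On inputs with $N$ skill-expert pairs, random order gives expected ratio $O((\log N)^{\kappa-1})$, and this exponent is also optimal. The faster variant MCC-Rare has worst-case expected ratio $\Theta(p^\kappa)$ in random order.

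## 1 Introduction

A project needs experts who have the right skills, communicate easily and are affordable. Kargar, An and Zihayat [6] combine communication and personnel costs into one objective and propose four algorithms for it. Their approximation algorithm starts from a seed expert and, for each missing skill, recruits the holder who is best relative to the seed. Its ratio is at most 2. Their MCC heuristic instead compares each candidate with everyone recruited so far. MCC found the best teams among their non-exact methods, within 0.3% of the optimum in one experiment with four skills.

Consulting the whole team has a side effect. Early recruits influence later ones, so the result depends on the order in which the skills are listed, and the team can drift away from a good seed. In this paper, we ask how much this drift can cost and how much of it can be prevented by ordering the skills well.

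We answer both questions up to constant factors. Throughout, let

$$\kappa=1.5596\ldots\ \text{ be the solution of }\ \kappa^\kappa=2,\qquad \alpha=\kappa-1 .$$

**Table 1.** Worst-case ratios for $p$ skills, when communication cost has positive weight.

| | Worst order | Random order (expected) | Best order for the input |
|---|---|---|---|
| MCC | $\Theta(p^2)$ | $\Theta(p^{\kappa-1})$ | $\Theta(p^{\kappa-1})$ |
| MCC-Rare | $\Theta(p^2)$ | $\Theta(p^{\kappa})$ | $\Theta(p^{\kappa})$ |

Thus one shuffle gives the same worst-case guarantee, up to a constant, as trying all $p!$ orders. The upper bounds hold for all nonnegative personnel costs. The lower bounds in the last two columns use exponentially large networks, and they use the rule of [6] that ties go to the first listed expert.

Large networks are necessary for these bounds. With $N$ skill-expert pairs, shuffled MCC has expected ratio $O((\log N)^\alpha)$. In contrast, a bad order can cost a factor $\Omega(p^2)$ on a tree with only $O(p^2)$ nodes.

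Section 2 reviews related work and Section 3 states the problem. Section 4 proves the guarantees, Section 5 gives the matching networks, and Section 6 concludes.

## 2 Related Work

Team formation in social networks goes back to Lappas, Liu and Terzi [8]. Kargar and An [5] use the sum of distances as the communication cost, prove NP-hardness and give a 2-approximation. Personnel costs, MCC and MCC-Rare appear in [6]. Budgeted and Pareto versions are studied in [7], and Pareto frontiers for submodular utilities in [13]. We know of no earlier upper or lower bound on the ratio of MCC.

The closest worst-case analysis is by Bandelt, Crama and Spieksma [1], who study hub heuristics and sequential heuristics for multi-dimensional assignment. There every point must be placed in some team, whereas MCC selects a single team and ignores the other experts. Mathieu and Schudy [10] show that random-order greedy, started from all assignments to a small sample, gives an approximation scheme for dense maximum cut. Yaroslavtsev [14] develops this approach for dense constraint satisfaction. Those analyses bound an additive error for bounded payoffs. We need a multiplicative bound for unbounded distances, starting from a single seed.

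Bounding a greedy algorithm by a weighted sum of linear inequalities is the factor-revealing method of Jain et al. [4], applied to random arrivals by Mahdian and Yan [9]. Section 4.3 uses sequential symmetrization with a ghost sample [11,12], an exponential inequality for conditionally symmetric variables [2], and the Gromov product [3]. We prove the forms that we need.

## 3 Problem Statement

Let $G$ be a connected graph of experts with nonnegative edge weights and shortest-path distance $d$. Expert $e$ has a cost $t(e)\ge0$ and a skill set $Q(e)$. A project $P$ consists of $p\ge2$ skills, and we put $q=p-1$. The holders of skill $s$ are given as a nonempty list $C(s)$. Let $N=\sum_{s\in P}|C(s)|$, so that $N\ge p$.

**Definition 1. (Combined Cost [6])** A team $T=(x_0,\dots,x_q)$ assigns a holder to each skill. An expert may appear several times. For a tradeoff $\lambda\in[0,1]$,

$$ComCost(T)=(p-1)(1-\lambda)\sum_i t(x_i)+2\lambda\, SD(T),\qquad SD(T)=\sum_{i<j}d(x_i,x_j).$$

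Any normalizing constants are absorbed into $t$ and $d$. The minimum combined cost is denoted by $OPT$.

**Definition 2. (Run)** A run starts from a skill $s_0$ and a seed $x_0\in C(s_0)$, and treats the other skills in an order $\pi_1,\dots,\pi_q$. At step $k$ it selects as $x_k$ the first expert $e$ in $C(\pi_k)$ that minimizes

$$(1-\lambda)t(e)+\frac{\lambda}{k}\sum_{i<k}d(e,x_i).$$

**Definition 3. (MCC and MCC-Rare [6])** Given an order of $P$, MCC performs one run from every skill-expert pair, treating the remaining skills in that order, and returns the cheapest team. MCC-Rare uses only the seeds for one skill with the fewest holders. We take this skill to be fixed independently of the order.

**Problem 1.** How large can the ratio of the returned cost to $OPT$ be when the order is arbitrary, uniformly random, or the best one for the input?

## 4 Performance Guarantees

### 4.1 Arbitrary Order

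As in [6], we move the node costs into the distances, though with a different coefficient. For all $u,v$, including $u=v$, let

$$D(u,v)=(1-\lambda)(t(u)+t(v))+\lambda d(u,v).$$

This function is symmetric and nonnegative, and it satisfies the triangle inequality. Step $k$ of a run minimizes $\sum_{i<k}D(x_i,e)$. Every team satisfies

$$\sum_{i<j}D(x_i,x_j)\le ComCost(T)\le2\sum_{i<j}D(x_i,x_j).\tag{1}$$

Fix an optimal team, let $o_s$ be its expert for skill $s$, and put $r(s)=\frac1q\sum_{s'\ne s}D(o_s,o_{s'})$.

**Lemma 1.** *For $s\neq s'$ we have $D(o_s,o_{s'})\le OPT/q$. Hence $r(s)\le OPT/q$ for every $s$. Moreover, $r(s)\le 2\,OPT/(pq)$ for some $s$.*

*Proof.* Bound $D(o_s,o_{s'})$ once by itself and once through each of the other $p-2$ members. These $q$ bounds use disjoint pairs of skills, so by (1) they sum to at most $OPT$. The last claim follows from $\sum_s q\,r(s)\le2\,OPT$. ∎

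In the rest of this section we follow the single run with seed $x_0=o_{s_0}$. For MCC, $s_0$ minimizes $r(s)$. For MCC-Rare, $s_0$ is the rarest skill. Write

$$r=r(s_0),\qquad |x|=D(x_0,x),\qquad \rho=\max_{s\ne s_0}|o_s|.$$

**Lemma 2.** *In every order and for $k\ge1$, we have $\sum_{i<k}D(x_i,x_k)\le\rho k(k+1)/2$ and $|x_k|\le k\rho$.*

*Proof.* We use induction. Comparing $x_k$ with $o_{\pi_k}$ gives

$$\sum_{i<k}D(x_i,x_k)\le k\rho+\sum_{1\le i<k}|x_i|\le\rho k(k+1)/2 .$$

Then $k|x_k|\le\sum_{i<k}D(x_i,x_k)+\sum_{1\le i<k}|x_i|\le k^2\rho$. ∎

**Theorem 1.** *In every order, MCC and MCC-Rare return a team of cost at most $\frac{p(p+1)}3\,OPT$.*

*Proof.* By (1) and Lemma 2, the cost is at most $\rho\,qp(p+1)/3$. Lemma 1 gives $\rho\le OPT/q$. ∎

### 4.2 Random Order

Now let the order be uniformly random. Define

$$a(i,j)=\mathbb E\,D(x_i,x_j),\qquad g_k=\sum_{i<k}a(i,k),$$

$$b(m,i)=\min_{0\le h<m}\big(a(h,m)+a(h,i)\big)\qquad(1\le m\le i).$$

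Comparing $x_1$ with $o_{\pi_1}$ shows that $g_1\le r$. The main observation is that the skill treated at step $k$ could equally well have come at an earlier step $m$. The expert who would have been chosen for it then is still available.

**Lemma 3.** *For $1\le m<k\le q$, we have $g_k-g_m\le\sum_{i=m}^{k-1}b(m,i)$.*

*Proof.* Exchange $\pi_m$ and $\pi_k$, and let $x'_m$ be the expert selected at step $m$ in the new order. The two runs have the same distribution and agree before step $m$. Hence $\mathbb E\,D(x_h,x'_m)=a(h,m)$ for $h<m$.

Since $x'_m$ holds the skill $\pi_k$, the greedy choice gives $g_k\le\sum_{i<k}\mathbb E\,D(x_i,x'_m)$. The terms with $i<m$ sum to $g_m$. A term with $i\ge m$ is at most $a(h,m)+a(h,i)$ for every $h<m$, by the triangle inequality through $x_h$. ∎

We combine these inequalities using two symmetric functions of $u,v>0$:

$$K(u,v)=(u^\kappa+v^\kappa)^{-1-1/\kappa},\qquad H(u,v)=(u^{-\kappa}+v^{-\kappa})^{-1/\kappa}<\min(u,v).$$

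For fixed $v$, the function $H$ increases from $0$ to $v$, with $\partial H/\partial u=v^{\kappa+1}K$. The equation $\kappa^\kappa=2$ says exactly that $H(v,v)=v/\kappa$. Consequently, for every step function $f\ge0$,

$$\int_0^\infty K\,f(H)\,du=v^{-\kappa-1}\int_0^vf(\eta)\,d\eta,\qquad \int_0^vK\,du=\frac{v^{-\kappa}}{\kappa}.\tag{2}$$

The derivative of $v^{-\kappa}/\kappa$ is $-v^{-\kappa-1}$, which produces the cancellation in the next proof.

**Lemma 4.** *For $1\le k\le q$, we have $g_k\le11\,k^\kappa r$.*

*Proof.* The case $k=1$ is clear. We fix $1\le k<q$ and bound $g_{k+1}$.

Let $I_i=(i-1,i]$ and $M(m,i)=\iint_{I_m\times I_i}K$, with the exception $M(1,1)=2$. The function $K$ is decreasing in each variable and is at most 1 outside $I_1\times I_1$. So $M(m,i)$ is nonincreasing in $i$.

By Lemma 3, all partial sums of the sequence $b(m,i)-(g_{i+1}-g_i)$, $i=m,\dots,k$, are nonnegative. By summation by parts, its sum with weights $M(m,i)$ is also nonnegative. Adding over $m$, and writing $U_i=\sum_{m\le i}M(m,i)$, we get

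$$\sum_{i=1}^kU_i(g_{i+1}-g_i)\le\sum_{1\le m\le i\le k}M(m,i)\,b(m,i).\tag{3}$$

*The right side.* For $(m,i)\ne(1,1)$, put

$$J(m,i)=\iint_{I_m\times I_i}K\,a(\lfloor H\rfloor,i).$$

On this cell $\lfloor H\rfloor<\min(m,i)$, so $\lfloor H\rfloor$ is an admissible index in the definition of $b$. For $m<i$, symmetry gives $M(m,i)b(m,i)\le J(m,i)+J(i,m)$. For $m=i\ge2$, we use $b(i,i)=2\min_{h<i}a(h,i)$ to obtain

$$M(i,i)b(i,i)\le J(i,i)+M(i,i)g_i/i.$$

Let $W_i=\int_{I_i}v^{-\kappa-1}dv$. For $i\ge2$, identity (2) gives $\sum_mJ(m,i)\le W_ig_i$. Also $\sum_{m\ge2}J(m,1)\le g_1\int_1^\infty u^{-\kappa-1}du\le g_1$, and $M(1,1)b(1,1)=4g_1$. So the right side of (3) is at most

$$5g_1+\sum_{i=2}^k\Big(W_i+\frac{M(i,i)}i\Big)g_i.$$

*The left side.* It equals $U_kg_{k+1}-2g_1+\sum_{i=2}^k(U_{i-1}-U_i)g_i$. By (2) and symmetry,

$$U_i=\int_{I_i}\frac{v^{-\kappa}}\kappa\,dv+\frac{M(i,i)}2\qquad(i\ge2).$$

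We claim that

$$U_{i-1}-U_i\ge W_i+M(i,i)/i\qquad(i\ge2).\tag{4}$$

For $i\ge3$, the difference of the integrals is at least $W_i$, because $((v-1)^{-\kappa}-v^{-\kappa})/\kappa\ge v^{-\kappa-1}$. On $I_i\times I_i$, monotonicity and homogeneity give

$$K(u-1,v-1)\ge\Big(\frac i{i-1}\Big)^{\kappa+1}K(u,v)\ge\Big(1+\frac2i\Big)K(u,v).$$

Thus $M(i-1,i-1)-M(i,i)\ge2M(i,i)/i$, and (4) follows. For $i=2$, we have $M(2,2)\le K(1,1)=1/(2\kappa)$, so $U_2+W_2+M(2,2)/2\le 5/(2\kappa)<U_1$.

Now (3) and (4) give $U_kg_{k+1}\le7g_1$. Since $U_k\ge k^{-\kappa}/\kappa$ and $7\kappa<11$, the lemma follows. ∎

**Theorem 2.** *In a uniformly random order, the expected cost of MCC is at most $22\,p^{\alpha}\,OPT$, and that of MCC-Rare is at most $11\,p^{\kappa}\,OPT$.*

*Proof.* By (1) and Lemma 4, the expected cost of the run is at most $2\sum_{k\le q}g_k\le11\,p^\alpha pq\,r$. Apply Lemma 1. ∎

### 4.3 Dependence on the Size of the Network

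We next show that the drift slows down after about $\log N$ steps. Put $\Lambda=4\ln N$ and $\ell=\lfloor q/2\rfloor$, and define

$$A_k=\binom k2^{-1}\sum_{1\le j<k}g_j,\qquad \mu_k=\frac1k\Big(r+\sum_{i<k}\mathbb E|x_i|\Big).$$

Thus $A_k$ is the expected average value of $D$ over pairs of the first $k$ members.

**Lemma 5.** *For $2\le k\le\ell$, we have $g_k/k\le A_k+12\sqrt{\Lambda/k}\,\mu_k$.*

*Proof.* For $1\le m<k$, let $x'_m$ be the expert whom the partial team $x_0,\dots,x_{m-1}$ would select for skill $\pi_{k+m}$. It has the same distribution as $x_m$. Exchanging $\pi_k$ and $\pi_{k+m}$ does not change $x_0,\dots,x_{k-1}$. So the greedy choice gives

$$g_k\le\sum_{i<k}\mathbb E\,D(x_i,x'_m).\tag{5}$$

For an expert $z$, let $\varphi_z(x)=(|x|+|z|-D(x,z))/2$. By the triangle inequality, this lies between $0$ and $\min(|x|,|z|)$. With $\xi_m(z)=\varphi_z(x_m)-\varphi_z(x'_m)$, we have

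$$D(z,x'_m)=D(z,x_m)+|x'_m|-|x_m|+2\xi_m(z),\qquad \xi_m(z)^2\le|z|\,(|x_m|+|x'_m|).\tag{6}$$

Condition on the unordered pairs $\{\pi_m,\pi_{k+m}\}$ for $m<k$. Their orientations are independent fair coins. Given the first $m-1$ coins, flipping coin $m$ reverses the sign of $\xi_m(z)$. Since $\cosh x\le e^{x^2/2}$, it follows for fixed $z$ and $\eta$ that

$$\mathbb E\exp\Big(\sum_m\big(\eta\xi_m(z)-\eta^2\xi_m(z)^2/2\big)\Big)\le1.$$

Let $\tau=\sqrt{k/\Lambda}$. For each holder $z$ of a required skill with $|z|>0$, take $\eta=1/(\tau|z|)$. Let $Z$ be the maximum of $0$ and the resulting exponents. Markov's inequality and a union bound give $\Pr(Z>u)\le Ne^{-u}$ for $u\ge0$. By (6), all holders $z$, including those with $|z|=0$, satisfy

$$\sum_m\xi_m(z)\le\tau|z|Z+\frac1{2\tau}\sum_m(|x_m|+|x'_m|).\tag{7}$$

Let $S=\sum_{i<k}|x_i|$. Since $|x_0|\le2r$ and $\rho\le qr$, Lemma 2 gives $S\le p^3r$. Therefore

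$$\mathbb E[SZ]\le\Lambda\,\mathbb ES+p^3r\,Ne^{-\Lambda}\le\Lambda\,\mathbb ES+r\le\Lambda k\mu_k.$$

Summing (7) over $z=x_0,\dots,x_{k-1}$ now yields $\mathbb E\sum_{i,m}\xi_m(x_i)\le2\sqrt{k\Lambda}\,k\mu_k$.

Finally, sum (5) over $m$ and apply (6), using $D(x_m,x_m)\le2|x_m|$ for the diagonal terms:

$$(k-1)g_k\le k(k-1)A_k+2k\mu_k+4\sqrt{k\Lambda}\,k\mu_k .$$

Dividing by $k(k-1)$ proves the lemma. ∎

**Theorem 3.** *In a uniformly random order, the expected cost of MCC is $O((\log N)^\alpha)\,OPT$. The implied constant is absolute.*

*Proof.* By (1) and Lemma 1, it suffices to prove $g_k=O(k\Lambda^\alpha r)$ for all $k\le q$. Let $k_0=\lceil\Lambda\rceil$. Lemma 4 gives this bound for $k\le2k_0$, so we may assume $k_0\le\ell$.

The definitions and the inequality $k\,\mathbb E|x_k|\le g_k+k\mu_k$ give

$$A_{k+1}=\frac{(k-1)A_k+2g_k/k}{k+1},\qquad \mu_{k+1}\le\mu_k+\frac{g_k}{k^2}.\tag{8}$$

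Since $\mu_1\le3r$, Lemma 4 shows that $A_{k_0}$ and $\mu_{k_0}$ are $O(\Lambda^\alpha r)$. For $k_0\le k\le\ell$, put

$$B_k=1+\sum_{j=k_0}^{k-1}\frac1j,\qquad V_k=\max\Big(A_k,\frac{\mu_k}{B_k}\Big),\qquad\delta_k=12\sqrt{\Lambda/k}\,B_k.$$

Lemma 5 gives $g_k/k\le(1+\delta_k)V_k$. Then (8) gives $V_{k+1}\le(1+2\delta_k/k)V_k$ for $k<\ell$. Because $B_k\le2+\ln(k/k_0)$, both $\max_k\delta_k$ and $\sum_k\delta_k/k$ are bounded by absolute constants. This proves the desired bound for $k\le\ell$.

For $\ell<k\le q\le3\ell$, apply Lemma 3 with $m=\ell$. Averaging over $h<\ell$ shows that $b(\ell,i)\le(g_\ell+g_i)/\ell$. Hence $g_k\le3g_\ell+\frac1\ell\sum_{i=\ell}^{k-1}g_i$. By induction, $g_k\le3g_\ell(1+1/\ell)^{k-\ell}\le3e^2g_\ell$. ∎

## 5 Worst-Case Results

In this section $\lambda>0$ and all personnel costs are zero. The combined cost is then proportional to $SD$, and each step minimizes the sum of distances to the current members.

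### 5.1 The Network

We construct one input that defeats every seed in every order. For integers $0\le i<j$, define

$$y_i=(i+2)^\alpha,\qquad z_i=y_i/\kappa,\qquad w(i,j)=w(j,i)=\max(y_j-z_i,\;z_i),$$

and let $w(i,i)=0$. For $i<j$, the value $w(i,j)$ lies in $[z_i,y_j]$. Raising $j$ to $j'$ increases it by an amount between $0$ and $y_{j'}-y_j$.

The function $w$ is a metric, since for $i<j<k$,

$$w(i,j)\le w(i,k)\le w(i,j)+y_k-y_j\le w(i,j)+w(j,k),$$

$$w(j,k)\le y_k\le w(i,j)+w(i,k).$$

The equation $\kappa^\kappa=2$ gives

$$2z_i=(\kappa(i+2))^\alpha.\tag{9}$$

As $\kappa>3/2$, it follows that $y_{i+1}\le2z_i$, and so $w(i,i+1)=z_i$.

**Lemma 6.** *Let $X$ be a multiset whose distinct elements are $h,h+1,\dots,L$, where $h\geq0$. Suppose that for every $j\ge0$, at most $j+1$ of its elements are at most $j$. Then*

$$F(l)=\sum_{i\in X,\ i\le l}w(i,l+1)+\sum_{i\in X,\ i>l}y_i$$

*is strictly decreasing on $l=h-1,\dots,L$.*

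*Proof.* Consider $F(l)-F(l-1)$ for $h\le l\le L$. Each copy of $l$ contributes $z_l-y_l=-\alpha y_l/\kappa$, and there is at least one copy.

An element $i<l$ contributes $w(i,l+1)-w(i,l)\le y_{l+1}-y_l\le\alpha y_l/(l+2)$. This contribution is zero unless $2z_i<y_{l+1}$, which by (9) means $i+2<(l+3)/\kappa$. By the assumption on $X$, fewer than $(l+2)/\kappa$ elements satisfy this condition. Together they contribute less than $\alpha y_l/\kappa$. ∎

Let $p\ge8$ and $n=\lfloor p/4\rfloor$. The experts are the nodes of a rooted tree of depth $2n+1$, with extra edges to ancestors.

- The root has depth 0 and holds only the skill $s_1$.
- A node $v$ of depth at most $2n$ has, for each skill $s\notin Q(v)$, a *detached* child with skills $Q(v)\cup\{s\}$. This child is adjacent to $v$ and to no other ancestor.
- A node $v$ of depth less than $2n$ also has, for each $s\notin Q(v)$, a *linked* child with skills $Q(v)\cup\{s\}$. This child is adjacent to $v$ and to every ancestor of $v$ that is adjacent to $v$.
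- An edge between depths $i$ and $j$ has weight $w(i,j)$.
- Each list $C(s)$ is sorted by increasing depth, with detached nodes first at equal depth.

A node of depth $i$ holds $i+1\le3p/4$ skills. Since $w$ is a metric, nodes of depths $i$ and $j$ are at distance at least $w(i,j)$, with equality if they are adjacent. The root and its detached children form a team with

$$SD\le p^2z_0.\tag{10}$$

**Lemma 7.** *Let $u_0,\dots,u_L$ be a path down the tree from the root. Let $e$ be a node off this path, and let $u_l$ be its deepest ancestor on the path. Then $d(e,u_i)\ge w(i,l+1)$ for $i\le l$, and $d(e,u_i)\ge y_i$ for $i>l$.*

*Proof.* Consider the child of $u_l$ whose subtree contains $e$. A route from $e$ to $u_i$ must leave this subtree by an edge to some $u_j$ with $j\le l$. Its length is therefore at least $w(j,l+1)+w(j,i)$. This is at least $w(i,l+1)$ by the triangle inequality. For $i>l$, it is at least $z_j+(y_i-z_j)=y_i$. ∎

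Let $R(v)$ consist of $v$ and the subtrees of its detached children. Every route that leaves $R(v)$ passes through $v$.

**Lemma 8.** *If $v$ has depth $h\le2n$, a run seeded in $R(v)$ stays in $R(v)$.*

*Proof.* Suppose the current members lie in $R(v)$, and let $e\notin R(v)$ hold the next skill $s$. If $s\in Q(v)$, then $v$ is strictly better than $e$.

Otherwise, $e$ is not an ancestor of $v$. Lemma 7 gives $d(e,v)\ge z_h$, with strict inequality unless $e$ is a descendant of $v$. The detached child of $v$ for skill $s$ is at distance $z_h$ from $v$, so it is at least as close as $e$ to every member. If the two tie, then $e$ is a descendant of $v$ outside $R(v)$ and is listed later. So $e$ is not selected. ∎

### 5.2 Evaluation in Every Order

**Lemma 9.** *Every run, from any seed and in any order, produces a team with $SD\ge p^2z_n/64$.*

*Proof.* First suppose the seed has depth greater than $n$. Apply Lemma 8 to the seed, or to its parent if the seed has depth $2n+1$. All members then have depth at least $n$. By Lemma 7, any two distinct nodes of depth at least $n$ are at distance at least $z_n$. No expert covers more than $3p/4$ skills, so at least $p^2/8$ pairs of skills go to distinct experts. This proves the bound in this case.

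Now let the seed $u_h$ have depth $h\le n$. We show that, until depth $2n$ is reached, the following invariant holds:

> The distinct members form a segment $u_h,\dots,u_L$ of a path $u_0,\dots,u_L$ down the tree. They are pairwise adjacent, and all skills in $Q(u_L)\setminus Q(u_h)$ have been treated.

It holds initially with $L=h$. Suppose that it holds with $L<2n$, and let $s$ be the next skill.

*Case 1: $s\in Q(u_L)$.* By the invariant $s\in Q(u_h)$, so all members hold $s$. Proper ancestors of $u_h$ are excluded by Lemma 8. Let $e$ be a holder off the path, with deepest ancestor $u_l$ on the path, and put $j=\max(l,h)$. Lemma 7 gives

$$d(e,u_i)\ge w(j,i)=d(u_j,u_i)\qquad(h\le i\le L),$$

with strict inequality for $i=j$. So a current member is selected again, and the invariant is preserved.

*Case 2: $s\notin Q(u_L)$.* Every holder is off the path. Let $X$ be the multiset of the members' depths, with one element per treated skill. For $j\le L$, members of depth at most $j$ cover distinct skills of $Q(u_j)$, so Lemma 6 applies.

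By Lemma 7, a holder whose deepest ancestor on the path is $u_l$ has sum of distances at least $F(\max(l,h-1))$. The linked child of $u_L$ for skill $s$ achieves exactly $F(L)$. By Lemma 6, this child is a minimizer, and every minimizer is a descendant of $u_L$. By the list order, one of the two children of $u_L$ for skill $s$ is selected.

If $L=h$, either child preserves the invariant. If $L>h$, the detached child is at distance $z_L+w(i,L)$ from $u_i$, while the linked child is at distance $w(i,L+1)$. These are equal for $i=L$. For $i<L$ the linked child is strictly closer, since $y_{L+1}-y_L\le2z_L-y_L<z_L$. So the linked child is selected, and the invariant is preserved.

The run cannot end with $L<2n$, since $Q(u_L)\ne P$. Hence the team contains $u_n,\dots,u_{2n}$, and $SD\ge\binom{n+1}2z_n\ge p^2z_n/64$. ∎

**Theorem 4.** *Let $\lambda>0$ and $p\ge8$, with ties resolved as in Definition 2.*

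*(a) There is an input with $N\le(2p)^p$ on which MCC has ratio at least $p^\alpha/256$ in every order. In particular, this ratio is $\Omega((\log N/\log\log N)^\alpha)$.*

*(b) There is an input on which MCC-Rare has ratio at least $p^\kappa/512$ in every order.*

*Both bounds remain valid if each run chooses its own order adaptively.*

*Proof.* We have $z_n/z_0=((n+2)/2)^\alpha\ge(p/8)^\alpha\ge p^\alpha/4$. The ratio in (a) follows from Lemma 9 and (10). The network has at most $(2p)^{2n+2}$ nodes, so $N\le p(2p)^{2n+2}\le(2p)^p$.

For (b), remove $s_1$ from every expert except the root. Attach to the root, by an edge of weight $2z_0$, one new expert holding all the other skills. The optimal team now has $SD\le2z_0p$, and the root is the only seed of MCC-Rare. The new expert is never selected, because the detached child of the root for the current skill is strictly closer to every member. So the run is unchanged and Lemma 9 applies.

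An adaptive run is a run in the order that it ends up choosing, so Lemma 9 covers it too. ∎

### 5.3 Evaluation in a Fixed Order

**Theorem 5.** *Let $\lambda>0$ and $p\ge4$. There is a tree network with $O(p^2)$ nodes on which MCC and MCC-Rare, in the order $s_1,\dots,s_p$, have ratio at least $(p-2)(p-3)/24$.*

*Proof.* Join experts $c_2,\dots,c_p$ to a hub without skills by edges of weight $1/(2p)$. Expert $c_j$ holds only $s_j$. Attach to $c_j$ a path, called leg $j$, with positions measured from $c_j$. Put

$$\beta_0=0,\qquad\beta_1=3,\qquad\beta_k=k+1\quad(2\le k\le q).$$

The $k$-th skill of the order with $s_j$ deleted is held by the expert at position $\beta_k$ of leg $j$. The first two of these skills share an expert.

We claim that a run seeded on leg $j$, including at $c_j$, stays on that leg. If $s_1$ is not the seed's skill, it is treated first, and its nearest holder is on leg $j$. At any other step, let $I$ be the set of indices already selected on the leg, with $0$ standing for $c_j$. Every holder off the leg has sum of distances greater than $\sum_{i\in I}\beta_i$. For skill $s_j$, the expert $c_j$ achieves exactly this value.

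For the skill with index $k\ge2$, the set $I$ consists of $1,\dots,k-1$, possibly $0$, and possibly one index above $k$ belonging to the seed. Since $\sum_{i<k}\beta_i=k(k+1)/2$,

$$\sum_{i=0}^{k-1}\big(|\beta_k-\beta_i|-\beta_i\big)=0.$$

Omitting $0$ or adding an index above $k$ only decreases this sum. So the holder on leg $j$ is selected, which proves the claim.

Every run therefore selects a whole leg, and $SD\ge\sum_{2\le i<k\le q}(k-i)=\binom q3$. The team consisting of $c_2,\dots,c_p$ and one holder of $s_1$ has $SD\le4q$. ∎

Theorems 1 and 5 give the first column of Table 1. The best order is no worse than the average over all orders, so Theorems 2 and 4 give the other two columns.

## 6 Conclusions

We have determined, up to constant factors, the worst-case ratios of MCC and MCC-Rare for every positive weight on communication cost. Neither has a constant ratio under any ordering rule, so the constant guarantee of [6] still requires running their approximation algorithm as well. Shuffling the skills takes linear time and lowers the ratio of MCC from $\Theta(p^2)$ to an expected $\Theta(p^{\kappa-1})$, which is the best that ordering can achieve. Restricting the seeds to the rarest skill then costs a further factor $\Theta(p)$.

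These bounds are asymptotic, and their constants are too large to explain the accuracy observed in [6] with ten or fewer skills. In terms of input size, the worst-case expected ratio of shuffled MCC lies between $\Omega((\log N/\log\log N)^{\kappa-1})$ and $O((\log N)^{\kappa-1})$. Closing this gap remains open.
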